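# HOW TIGHT CAN MULTI-CLASS TRANSDUCTIVE BOUNDS FROM VOTE DISTRIBUTIONS BE?

Claude

*Autonomous unpublished manuscript*

## Introduction

When labels are scarce, a majority vote is often used to pseudo-label the remaining observations, and one needs to know how many mistakes it makes on them. For $K$ classes, Feofanov [5] bounds every entry of the transductive confusion matrix using two quantities: the distribution of one class vote within one true class, and a conditional Gibbs risk. The entries are then assembled into bounds on the error rate and on the spectral norm of the matrix. The later versions [6, 7] keep this construction. These works give a sufficient condition for tightness, but they do not determine what another bound could extract from the same information.

In this study we answer that question. We consider all bounds that are valid for every labelling and depend only on these quantities and on the unlabelled votes. The *slack* of a bound is its worst ratio to the true value. We measure it over all instances, and also over *calibrated* instances, where the votes equal the class probabilities given the votes. Calibration is the situation that motivates the self-learning algorithm of [5]. For $K\ge3$ we obtain the following slacks.

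| Bound | All instances | Calibrated instances |
|---|---|---|
| Error rate or norm, bound of [5, 7] | at least $K-1$ | at least $K-1$ |
| Error rate, best entrywise bound | $K/2$ | between $K/3-1$ and $K/3+1$ |
| Error rate, best bound | $K/2$ | $8/7$ (and $9/8$ if $K=3$) |
| Norm, best entrywise bound | $K/2$ | between $K/3-1$ and $K/2$ |
| Norm, best bound | $K/2$ | $\Theta(\sqrt K)$ for balanced classes |

Thus, on calibrated votes, a loss of order $K$ is the price of bounding the entries separately. It can be reduced to a constant for the error rate, but not for the norm.

Our main result says how much more information the norm requires. Suppose that a bound may read the joint distribution of any $r$ votes within each class. On calibrated instances with balanced classes, the optimal slack is, up to absolute constants,

$$1+\min\left\{\frac{\sqrt K}{t_r^{1/3}},\ \frac{K}{t_r}\right\},\qquad t_r:=\max\left\{r,\ \frac{r^2}{\ln K}\right\}.$$

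On such instances, one vote at a time is therefore enough to bound the error rate within a constant factor. The confusion matrix norm needs order $\sqrt{K\ln K}$ votes at a time.

Chapter 1 recalls the bound of [5], related works and one result on polynomial approximation. Chapter 2 treats bounds that read one vote at a time. Chapter 3 proves the result on the norm.

# Chapter 1. Transductive Bounds and Related Works

## 1.1 Multi-class Framework

Let $\mathcal Y=\{1,\dots,K\}$, and let $Q$ be a distribution over classifiers. An observation $\mathbf x$ receives the votes $m_c=\mathbb P_{h\sim Q}(h(\mathbf x)=c)$, which form a probability vector $\mathbf m$. We order the classes by decreasing vote, breaking ties by index. The majority vote $B$ is the first class, and $M=m_B\ge1/K$ is its vote. In all our constructions the largest vote is unique.

**Definition 1.1.1.** *An* instance *is a finitely supported distribution $\mathcal P$ of the pair $(\mathbf m,y)$, where $y$ is the true label. Let $p_i=\mathbb P(y=i)$. The instance is* balanced *if all $p_i=1/K$, and* calibrated *if $\mathbb P(y=i\mid\mathbf m)=m_i$ for all $i$.*

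In the transductive setting, $\mathcal P$ describes a uniformly chosen unlabelled observation.

**Definition 1.1.2.** *The matrices $\mathbf N,\mathbf C,\mathbf W$ have zero diagonal and, for $i\ne j$,*

$$N_{ij}:=\mathbb P(y=i,B=j),\qquad C_{ij}:=N_{ij}/p_i,\qquad W_{ij}:=\mathbb E[M\mathbb 1_{y=i}\mathbb 1_{B=j}],$$

*with $0/0=0$. We call $\mathbf C$ the* confusion matrix *and $\mathtt E:=\sum_{i\ne j}N_{ij}$ the* error rate.

The ratio $W_{ij}/p_i$ is the part of the conditional Gibbs risk that comes from observations predicted as $j$. It is denoted by $K_{i,j}$ in [5, 7].

We write $\|\cdot\|$ for the spectral norm, which is monotone on non-negative matrices, and $\lfloor x\rfloor_+=\max\{x,0\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

## 1.2 A Bound Based on Vote Distributions

We state the bound in its most favourable form, where the Gibbs risk is known exactly.

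**Theorem 1.2.1** (Theorem 2.2.3 in [5]). *For $i\neq j$, $p_i>0$ and $\theta_j\in[0,1]$, we have $\mathbb P(B=j,\,m_j\ge\theta_j\mid y=i)\le U_{ij}$, where*

$$p_iU_{ij}=\inf_{\substack{\theta_j\le\gamma\le1\\ \gamma>0}}\left\{\mathbb P(y=i,\ \theta_j\le m_j<\gamma)+\frac1\gamma\Big\lfloor W_{ij}-\mathbb E[m_j\mathbb 1_{y=i}\mathbb 1_{\theta_j\le m_j<\gamma}]\Big\rfloor_+\right\}.\tag{1.1}$$

Thresholds $\theta_j\le1/K$ exclude no observation, so they give $C_{ij}\le U_{ij}$. As in Corollaries 2.2.4 and 2.2.5 of [5], it follows that $\|\mathbf C\|\le\|\mathbf U\|$ and $\mathtt E\le\sum_{i\neq j}p_iU_{ij}$.

The linear program behind (1.1) comes from the binary bound of [1], and the use of the confusion matrix norm follows [11]. For two classes, [2] studies minimax prediction under a Gibbs risk constraint. In that case one vote determines the other, so the difficulty considered here does not arise. With more classes, conditions on single coordinates are known to be weaker than conditions on the whole probability vector; see [12] for calibration. We are not aware of earlier lower bounds covering all bounds that use the inputs of (1.1).

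## 1.3 Approximate Inclusion–Exclusion

A class wins when no other class precedes it. Recovering the probability of such an event from low-order marginals is the subject of [10, 9], and Chapter 3 builds on this connection.

Let $\deg(n,\epsilon)$ be the least degree of a real polynomial that is within $\epsilon$ of $\mathbb 1_{\mathbf z=\mathbf 0}$ at every $\mathbf z\in\{0,1\}^n$. By averaging over permutations, it can be taken to be a univariate polynomial in $\sum_kz_k$.

**Theorem 1.3.1** ([4]; see also [13]). *There are absolute constants $c_1,c_2>0$ such that, for $n\ge1$ and $0<\epsilon\le1/3$,*

$$c_1\min\{n,\sqrt{n\ln(1/\epsilon)}\}\le\deg(n,\epsilon)\le c_2\min\{n,\sqrt{n\ln(1/\epsilon)}\}.$$

This is usually stated for $\epsilon\ge2^{-n}$. The remaining range follows from monotonicity in $\epsilon$ and from $1\le\deg(n,\epsilon)\le n$. We also need the standard dual formulation, as in [3].

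**Lemma 1.3.2.** *If $\deg(n,\epsilon)>r$, there are distributions $\mu_+,\mu_-$ on $\{0,1\}^n$ that agree on every set of at most $r$ coordinates and satisfy $\mu_+(\mathbf 0)=\epsilon$ and $\mu_-(\mathbf 0)=0$.*

*Proof.* By linear programming duality, there is a function $\psi$ orthogonal to all polynomials of degree at most $r$, with $\sum|\psi|=1$ and $\psi(\mathbf 0)>\epsilon$. Then $2\lfloor\psi\rfloor_+$ and $2\lfloor-\psi\rfloor_+$ are distributions that agree on every set of at most $r$ coordinates. Take the second as $\mu_-$, and a suitable mixture of the two as $\mu_+$. □

# Chapter 2. Optimal Bounds from Single Votes

## 2.1 Problem Statement

**Definition 2.1.1.** *The* $r$-profile *of an instance consists of:*

- *the distribution of $\mathbf m$;*
- *the distribution of $(y,(m_c)_{c\in S})$ for each $S\subseteq\mathcal Y$ with $|S|\le r$;*
- *the matrix $\mathbf W$.*

**Definition 2.1.2.** *A* bound of order $r$ *on a quantity $\Phi$ is a function $\mathcal B$ of the $r$-profile such that $\mathcal B\ge\Phi$ on every instance. Its* slack *on a family of instances is the least $\Lambda$ such that $\mathcal B\le\Lambda\Phi$ on that family. A bound on $\mathtt E$ or $\|\mathbf C\|$ is* entrywise *if it equals $\sum_{i\neq j}p_iU_{ij}$ or $\|\mathbf U\|$, where each $U_{ij}$ is a bound on $C_{ij}$ of the same order.*

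The bounds of Section 1.2 are entrywise and of order one. The 1-profile also determines the whole Gibbs confusion matrix. Note that a bound must be valid on every instance, even when its slack is measured on calibrated ones.

Our lower bounds rest on one observation. If $\mathcal P$ and $\mathcal P'$ have the same $r$-profile, then $\mathcal B(\mathcal P)\ge\Phi(\mathcal P')$ for every bound $\mathcal B$ of order $r$.

**Remark 2.1.3.** The lower bounds also hold for finite unlabelled sets with deterministic labels, as in [5]. Our votes can be chosen rational. Equality of profiles, calibration and balance are then rational linear constraints on the masses, so rational solutions are dense. Clearing denominators gives a finite set of distinct observations, each with one label. The votes are realised by letting $h\sim Q$ label each observation independently according to its vote vector. Instances with the same profile can share these observations and this $Q$.

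**Proposition 2.1.4.** *For $K\ge3$, there is a calibrated and balanced instance on which (1.1) gives $U_{ij}\ge(K-1)C_{ij}>0$ for all $i\ne j$ and all $\theta_j\le1/K$.*

*Proof.* Give the votes $1-1/K$ and $1/K$ to a uniformly chosen ordered pair of distinct classes, and draw $y$ from $\mathbf m$. Then

$$N_{ij}=\frac1{K^2(K-1)},\qquad KW_{ij}=\mathbb P(y=i,\ m_j=1/K)=(K-1)N_{ij}.$$

If $\gamma>1/K$, the first term in (1.1) is at least $(K-1)N_{ij}$. If $\gamma\le1/K$, the expectation in (1.1) vanishes, and the second term is at least $KW_{ij}$. □

## 2.2 Sharp Constants

Three lemmas prepare the theorems of this section. The first gives the bounds. The second hides the winning class from every single vote. The third uses this to change the error rate.

**Lemma 2.2.1.** *For $i\neq j$, let $H_{ij}=\mathbb P(y=i,\,m_j>1/2)$ and $V_{ij}=W_{ij}-\mathbb E[m_j\mathbb 1_{y=i}\mathbb 1_{m_j>1/2}]$. For $0<\gamma\le1/2$, the following are bounds of order one:*

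$$N_{ij}\le H_{ij}+V_{ij}/\gamma+\mathbb E\big[\mathbb 1_{B=j}\lfloor1-M/\gamma\rfloor_+\big],\tag{2.1}$$

$$\mathtt E\le\sum_{i\ne j}(H_{ij}+V_{ij}/\gamma)+\mathbb E\lfloor1-M/\gamma\rfloor_+.\tag{2.2}$$

*Proof.* A vote above $1/2$ always wins. Hence $H_{ij}$ counts exactly the errors of type $(i,j)$ with $M>1/2$, and

$$V_{ij}=\mathbb E[M\mathbb 1_{y=i}\mathbb 1_{B=j}\mathbb 1_{M\le1/2}].$$

On the remaining errors, apply $1\le M/\gamma+\lfloor1-M/\gamma\rfloor_+$, which is the inequality underlying [1]. Then drop the condition on $y$ in the last term. Doing this for one pair $(i,j)$ gives (2.1), and doing it for the event $B\ne y$ gives (2.2). □

The next construction is a cyclic version of a familiar fact: one of two random consecutive integers says almost nothing about which is larger (see, for example, [8]).

**Lemma 2.2.2.** *Let $T\subset\mathcal Y$ have size $n\in[2,K-1]$, let $1/K<a<1/n$, and let $L$ be a sufficiently large integer. Draw $\xi$ uniformly from $\{0,\dots,L-1\}$ and, independently, a uniform bijection $\pi:T\to\{1,\dots,n\}$. Set $J=\pi^{-1}(n)$ and*

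$$m_c=a+\frac{(\xi+\pi(c))\bmod L}{L^2},\qquad c\in T.$$

*The other classes share the remaining vote equally. Then $J$ is uniform on $T$ and independent of each single vote. Moreover, $B\in T$, $a\le M\le a+1/L$ and $\mathbb P(B=J)\ge1-n/L$.*

*Proof.* The votes outside $T$ tend to $(1-na)/(K-n)\in(0,a)$. So, for large $L$, they are positive and do not win. They depend only on $\xi$, because the sum of the votes in $T$ does not depend on $\pi$. For $c\in T$, the residue of $\xi+\pi(c)$ is uniform given $\pi$. This proves independence. Finally, $B=J$ whenever $\xi+n<L$. □

We call these the *cyclic votes on $T$ at level $a$*. When $|T|=2$, a *shift by $\lambda$* moves conditional label probability $\lambda$ from $J$ to the other class of $T$. It is permitted if both classes have conditional probability at least $|\lambda|$.

**Lemma 2.2.3.** *For $T=\{i,j\}$, a shift by $\lambda$ preserves the distribution of every $(y,m_c)$. It adds $\lambda(1-2/L)$ to $\mathtt E$ and $\lambda g_a/2$ to each of $W_{ij}$ and $W_{ji}$, where $g_a\to a$ as $L\to\infty$. The other entries of $\mathbf W$ do not change.*

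*Proof.* The conditional probability of $y=i$ changes by $\lambda(\mathbb 1_{J=j}-\mathbb 1_{J=i})$. This has mean zero given any single vote. The remaining claims follow from $\mathbb P(B\ne J)=1/L$ and the symmetry between $i$ and $j$, with $g_a=\mathbb E[M(\mathbb 1_{B=J}-\mathbb 1_{B\ne J})]$. □

Let $\mathcal T(a)$ denote the cyclic votes at level $a$ on a uniformly chosen pair $T$.

**Theorem 2.2.4.** *Let $K\ge3$. Over all instances, the optimal slack of order one is exactly $K/2$, both for $\mathtt E$ and for $\|\mathbf C\|$. It is attained by entrywise bounds.*

*Proof.* Take $\gamma=1/K$ in (2.1). The last term vanishes, and $V_{ij}\le(N_{ij}-H_{ij})/2$. So the right-hand side is at most $(K/2)N_{ij}$, which gives both upper bounds.

Conversely, let $1/K<a<b<1/2$. Mix $\mathcal T(a)$ and $\mathcal T(b)$ with weights proportional to $g_b$ and $g_a$, and let $y$ be uniform on $T$. Apply to the two components either the shifts $(-\frac12,\frac12)$ or the shifts $(\frac12,-\frac12)$. By Lemma 2.2.3, neither choice changes the 1-profile.

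As $L\to\infty$, the two error rates tend to $a/(a+b)$ and $b/(a+b)$. Their ratio approaches $K/2$ as $a\downarrow1/K$ and $b\uparrow1/2$. In both instances all off-diagonal entries of $\mathbf C$ equal $\mathtt E/(K-1)$, so $\|\mathbf C\|=\mathtt E$. □

**Corollary 2.2.5.** *For $1/K<\theta<1/2$, every bound of order one on the joint error $\mathbb P(B\ne y,\,M\ge\theta)$ has infinite slack over all instances. For $\theta>1/2$, the 1-profile determines the joint error.*

*Proof.* Take $a<\theta<b$ in the previous proof. For large $L$, the two joint errors have ratio $L-1$. If $\theta>1/2$, the joint error is $\sum_{i\ne j}\mathbb P(y=i,\,m_j\ge\theta)$. □

We now turn to calibrated instances.

**Theorem 2.2.6.** *On calibrated instances, the optimal slack of order one for $\mathtt E$ is $8/7$ if $K\ge4$, and $9/8$ if $K=3$. It is attained by (2.2), with $\gamma=7/16$ and $\gamma=4/9$ respectively.*

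*Proof.* Under calibration, $\mathtt E=\mathbb E[1-M]$, and the right-hand side of (2.2) is $\mathbb E\varphi(M)$, where

$$\varphi(M)=\begin{cases}1-M&M>1/2,\\ (1-M)M/\gamma&\gamma\le M\le1/2,\\ 1-M^2/\gamma&M<\gamma.\end{cases}$$

We show that $\varphi(M)\le(1-M)/(2\gamma)$. This is clear in the first two cases. In the third, the difference between the two sides is:

- $(1-4M)^2/7\ge0$ when $\gamma=7/16$;
- $(3M-1)(6M-1)/8\ge0$ when $\gamma=4/9$ and $K=3$, since then $M\ge1/3$.

For the lower bound, mix $\mathcal T(a)$ and $\mathcal T(b)$ with weights proportional to $bg_b$ and $ag_a$, and draw $y$ from $\mathbf m$. The shifts $(a,-b)$ are permitted, and together they preserve the 1-profile. As $L\to\infty$, they multiply the error rate by

$$\frac{b^2+a^2(1-2b)}{b^2(1-a)+a^2(1-b)}\ \xrightarrow[b\uparrow1/2]{}\ \frac1{1-a+2a^2}.$$

Let $a\downarrow1/4$ if $K\ge4$, and $a\downarrow1/3$ if $K=3$. □

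No improvement of (1.1) can give a constant slack as long as the entries are bounded separately.

**Theorem 2.2.7.** *Let $K\ge3$. There is a calibrated and balanced instance on which any bounds $U_{ij}$ of order one on $C_{ij}$ satisfy*

$$U_{ij}\ge(K/3-1)\,C_{ij}\qquad\text{for all }i\ne j,$$

*and all these $C_{ij}$ are positive. Conversely, some entrywise bound of order one on $\mathtt E$ has slack at most $K/3+1$ on calibrated instances.*

*Proof.* **The instance.** With probability $1/5$, use the cyclic votes at level $a$ on a uniform set $T$ of size $K-1$. With probability $4/5$, use $\mathcal T(b)$. Draw $y$ from $\mathbf m$. The limits below are taken as $L\to\infty$, and then $a\downarrow1/K$ and $b\uparrow1/2$. By symmetry,

$$N_{ij}=\frac{\mathtt E}{K(K-1)},\qquad \mathtt E\to\frac35-\frac1{5K}.$$

**Increasing one entry.** In the first component, the label can be generated as follows. With probability $(K-1)a$, it is uniform on $T$. Otherwise, it is drawn proportionally to $m_c-a\mathbb 1_{c\in T}$.

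Fix $i\ne j$, and let $\sigma$ be their transposition. Whenever $i,j\in T$, replace the uniform label by $\sigma(J)$. By Lemma 2.2.2, this preserves the distribution of every $(y,m_c)$. The event $i,j\in T$ has probability $(K-2)/K$. So, in the limit, the first component now contributes at least $(K-2)/(5K^2)$ to $N_{ij}$.

**Restoring $\mathbf W$.** Given such a set $T$, the change of $W_{cd}$ for distinct $c,d\in T$ is

$$(K-1)a\ \mathbb E\Big[M\mathbb 1_{B=d}\Big(\mathbb 1_{J=\sigma(c)}-\frac1{K-1}\Big)\Big],$$

and the other entries do not change. This expression depends only on whether $d=\sigma(c)$, so it is symmetric in $c,d$. Since $\mathbb P(B=d\mid T)=1/(K-1)$, its absolute value is at most $a(a+1/L)$. The total change of $\mathbf W$ is therefore symmetric, with entries bounded in absolute value by $a(a+1/L)/5\to1/(5K^2)$.

In the second component, we may shift each pair $\{c,d\}$ by its own $\lambda\in[-b,b]$. This changes $W_{cd}$ and $W_{dc}$ by any common amount of absolute value up to

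$$\frac{4bg_b}{5K(K-1)}\to\frac1{5K(K-1)}>\frac1{5K^2}.$$

Hence $\mathbf W$ can be restored exactly. For parameters close to their limits, the resulting instance has the original 1-profile, and its $(i,j)$ entry is at least $(K-1)(K-2)/(3K)>K/3-1$ times the original one. The original instance does not depend on $(i,j)$, which proves the first claim.

**Upper bound.** Sum (2.1) over $i\ne j$ with $\gamma=3/(2K)$. Under calibration, the sum is the expectation of a function of $M$. The ratio of this function to $1-M$ is $1$ for $M>1/2$, and it is $M/\gamma\le K/3$ for $\gamma\le M\le1/2$. For $1/K\le M<\gamma$, the ratio is

$$\frac M\gamma+(K-1)\frac{1-M/\gamma}{1-M}\le1+\frac K3,$$

because the second fraction decreases in $M$. □

# Chapter 3. Optimal Bounds on the Confusion Matrix Norm

For the error rate, abandoning entrywise bounds reduces the slack to a constant. In this chapter we determine what it achieves for the norm, at every order $r$. We work with $\mathbf N$, since $\mathbf C=K\mathbf N$ for balanced classes. Throughout, $t_r=\max\{r,r^2/\ln K\}$.

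## 3.1 Upper Bounds

Let $\mathbf v$ be the vector with entries $v_i=\mathbb P(y=i,\,m_i\le1/2)$. It is determined by the 1-profile.

**Lemma 3.1.1.** *Every instance satisfies $\|\mathbf N\|\le\|\mathbf v\|_2$. A calibrated instance also satisfies, for every $j$,*

$$\|\mathbf v\|_2\le2\sqrt K\,\|\mathbf N\|,\qquad\mathbb P(B=j,\,M\le\tfrac12)\le2\sqrt K\,\|\mathbf N\|,\qquad\mathbb P(M\le\tfrac12)\le2K\|\mathbf N\|.$$

*Proof.* An error on class $i$ implies $m_i\le1/2$. So row $i$ of $\mathbf N$ has sum at most $v_i$, and the Frobenius norm of $\mathbf N$ is at most $\|\mathbf v\|_2$.

Under calibration, a prediction with $M\le1/2$ is at least as likely to be wrong as right. Therefore $\mathbb P(y=B=j,\,M\le1/2)\le(\mathbf N^\intercal\mathbf 1)_j$, which gives

$$\mathbf v\le\mathbf N\mathbf 1+\mathbf N^\intercal\mathbf 1,\qquad\mathbb P(B=j,\,M\le\tfrac12)\le2(\mathbf N^\intercal\mathbf 1)_j.$$

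The three inequalities follow from $\|\mathbf 1\|_2=\sqrt K$, the last one after summing over $j$. □

For higher orders we separate three ranges of the winning vote. A class with a large vote has few competitors, so a low-degree polynomial detects its victory. Intermediate votes are controlled by $\mathbf W$. Small votes are controlled by row and column sums.

**Lemma 3.1.2.** *Let $t\in[2,K]$ be an integer such that $\deg(t,K^{-2})\le r-2$. There is a bound of order $r$ on $\|\mathbf N\|$ whose slack on calibrated instances is at most*

$$4+3\min\{\sqrt K/t^{1/3},\ K/t\}.$$

*Proof.* Let $s=\min\{K,\sqrt K\,t^{2/3}\}$, so that $t\le s\le K$. Define a matrix $\mathbf G$ with zero diagonal by

$$G_{ij}=sW_{ij}+\mathbb E\big[(1-sm_j)\,\mathbb 1_{y=i}\,\mathbb 1_{m_i\le1/2}\,\mathbb 1_{m_j\ge1/t}\,\mathbb 1_{B=j}\big].\tag{3.1}$$

An error of type $(i,j)$ contributes $1$ to $G_{ij}$ if $M\ge1/t$, and $sM$ otherwise. Let $\mathbf N^0$ be the part of $\mathbf N$ with $M<1/s$. Then, entry by entry,

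$$\mathbf N\le\mathbf G+\mathbf N^0,\qquad\mathbf 0\le\mathbf G\le(s/t)\,\mathbf N.\tag{3.2}$$

**Approximating $\mathbf G$.** Let $k_j$ be the number of classes preceding $j$. If $m_j\ge1/t$, then $k_j<t$. Choose a polynomial $f$ of degree at most $r-2$ with $|f(k)-\mathbb 1_{k=0}|\le K^{-2}$ for $k=0,\dots,t$. Define $\hat{\mathbf G}$ by replacing $\mathbb 1_{B=j}$ with $f(k_j)$ in the second term of (3.1).

The number $k_j$ is a sum of indicators, each involving $m_j$ and one other vote. After expanding $f(k_j)$, every term involves $y$, $m_i$, $m_j$ and at most $r-2$ further votes. So the $r$-profile determines $\hat{\mathbf G}$. Since $|1-sm_j|\le K$, we have $|G_{ij}-\hat G_{ij}|\le v_i/K$. Hence

$$\|\mathbf G-\hat{\mathbf G}\|\le\|\mathbf v\|_2/\sqrt K.\tag{3.3}$$

**Bounding $\mathbf N^0$.** This matrix vanishes if $s=K$. In any case, its row sums and column sums are respectively at most

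$$\rho=\max_i\mathbb P(y=i,\ m_i<1/s,\ M\le\tfrac12),\qquad\chi=\max_j\mathbb P(B=j,\ M\le\tfrac12).$$

Schur's test gives $\|\mathbf N^0\|\le\sqrt{\rho\chi}$. The distribution of $\mathbf m$ determines $\chi$. The 2-profile determines $\rho$, because $\mathbb 1_{M\le1/2}=1-\sum_c\mathbb 1_{m_c>1/2}$. We obtain the following bound of order $r$, valid on every instance:

$$\|\mathbf N\|\le\|\hat{\mathbf G}\|+\frac{\|\mathbf v\|_2}{\sqrt K}+\mathbb 1_{s<K}\sqrt{\rho\chi}.\tag{3.4}$$

**The slack.** Suppose that the instance is calibrated. By (3.2), (3.3) and Lemma 3.1.1, the first two terms of (3.4) sum to at most $(s/t+4)\|\mathbf N\|$. Calibration also gives $\rho\le\mathbb P(M\le1/2)/s$. So, when $s<K$,

$$\sqrt{\rho\chi}\le2K^{3/4}s^{-1/2}\|\mathbf N\|=2(s/t)\|\mathbf N\|.$$

Finally, $s/t=\min\{\sqrt K/t^{1/3},K/t\}$. □

## 3.2 Concentrating a Column Without Being Detected

In the following construction, the errors that predict class 1 are spread over many true classes. A relabelling concentrates them on a small set $I$, which increases the norm. Within the $r$-profile, only $\mathbf W$ changes, and it changes in a fixed direction. Two copies with opposite signs will cancel this change.

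**Lemma 3.2.1.** *Let $K\ge8$, and let $I\subset\mathcal Y\setminus\{1\}$ have size $q\in[1,K/8]$. There is a matrix $\mathbf A$, depending only on $K$ and $I$, with $A_{i1}=1/q$ for $i\in I$ and the following property.*

*Let $n\in[q,K/8]$ be an integer with $\deg(n,\epsilon)>r$, and let $\zeta\in\{-1,+1\}$. Then there are a calibrated instance $\mathcal P$ and an instance $\mathcal P'$ whose $r$-profiles differ only in $\mathbf W$, such that*

$$\mathbf N'-\mathbf N=\zeta\Delta\mathbf A,\qquad\mathbf W'-\mathbf W=\frac{2\zeta\Delta}{5n+2}\mathbf A,\qquad\Delta\asymp\frac{\epsilon q}n,\tag{3.5}$$

$$\|\mathbf N\|\lesssim\Big(\frac1{\sqrt K}+\omega\Big)\Big(\frac1{\sqrt K}+\frac{\sqrt q}n\Big),\qquad\omega:=\begin{cases}\epsilon q/n&\zeta=+1,\\ \epsilon&\zeta=-1.\end{cases}\tag{3.6}$$

*Proof.* **The votes.** Let $D=\mathcal Y\setminus(I\cup\{1\})$, so that $|D|\ge K/2\ge4n$. Make a uniformly random *selection* from $D$, without repetition, of:

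- a class $d_0$;
- a set $F$ of $2n-q$ classes;
- $n$ ordered pairs $(d_k,d_k')$, $k=1,\dots,n$.

Independently, draw a uniform sign $\tau$ and a Bernoulli variable $\eta$ with mean $\alpha=q/(2n)\le1/2$. The *candidate* is class 1 if $\tau=+1$, and $d_0$ otherwise. Draw $\mathbf z$ from the distribution $\mu_+$ or $\mu_-$ of Lemma 1.3.2, according to the sign of $\zeta\tau(2\eta-1)$.

Put $x_k=2+2k/(n+1)$. These numbers are distinct, lie in $(2,4)$ and sum to $3n$. In units of $1/(5n+2)$, assign the following votes:

- each class of $I\cup F$ receives $1$;
- the candidate receives $2$;
- the pair $(d_k,d'_k)$ receives $(x_k,0)$ if $z_k=1$, and $(x_k/2,x_k/2)$ if $z_k=0$;
- all other classes receive $0$.

The votes sum to one. The candidate wins exactly when $\mathbf z=\mathbf 0$. Otherwise the winner is $d_k$, for the largest $k$ with $z_k=1$.

**The labels.** In $\mathcal P$, draw $y$ from $\mathbf m$. Equivalently, with probability $\kappa=2n/(5n+2)$, draw it uniformly from $I\cup F$, and otherwise draw it proportionally to the remaining votes. In $\mathcal P'$, change only the first branch: draw $y$ uniformly from $I$ if $\eta=1$, and uniformly from $F$ if $\eta=0$.

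Given the selection and $\tau$, any $r$ votes depend on at most $r$ bits. The distribution of these bits does not depend on $\eta$. Hence, given the selection and these votes, the modified branch is still uniform on $I\cup F$. So the two $r$-profiles can differ only in $\mathbf W$.

**The change.** Given all the variables drawn for the votes, the label distribution changes by $\kappa(\eta-\alpha)\mathbf u$, where

$$\mathbf u=\frac{\mathbf 1_I}{q}-\frac{\mathbf 1_F}{2n-q}.$$

On $\mathbf z\ne\mathbf 0$, the pair $(B,M)$ is a function of $\mathbf z$ and the selection. Since $\tau$ is uniform, these are jointly independent of $\eta$. This event therefore contributes nothing to the change of $\mathbf N$ or $\mathbf W$.

On $\mathbf z=\mathbf 0$, we have $M=2/(5n+2)$, and

$$\mathbb E[(\eta-\alpha)\mathbb 1_{\mathbf z=\mathbf 0}\mathbb 1_{\tau=\pm1}]=\pm\,\zeta\epsilon\alpha(1-\alpha)/2.$$

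This gives (3.5), with

$$\Delta=\kappa\epsilon\alpha(1-\alpha)/2,\qquad\mathbf A=\mathbb E\big[\mathbf u(\mathbf e_1-\mathbf e_{d_0})^\intercal\big],$$

where $\mathbf e_c$ is the $c$-th basis vector. The diagonal of $\mathbf A$ vanishes because $u_1=u_{d_0}=0$. Moreover,

$$\mathbb E[\mathbf u\mid d_0]=\frac{\mathbf 1_I}{q}-\frac{\mathbf 1_{D\setminus\{d_0\}}}{|D|-1}.$$

So $\mathbf A$ depends only on $K$ and $I$, and $A_{i1}=1/q$ for $i\in I$.

**The norm.** The instance $\mathcal P$ is invariant under permutations of $D$. No class in $I$ ever wins, and $\mathbb P(B=1)\le\omega$. Every vote in $I\cup\{1\}$ is at most $1/n$. By symmetry and calibration, the non-zero blocks of $\mathbf N$ satisfy the following estimates.

| Rows | Columns | Entries at most | Norm, up to a constant, at most |
|---|---|---|---|
| $D$ | $D$ | $1/(\lvert D\rvert(\lvert D\rvert-1))$ | $1/K$ |
| $I\cup\{1\}$ | $D$ | $1/(n\lvert D\rvert)$ | $\sqrt q/(n\sqrt K)$ |
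| $D$ | $\{1\}$ | $\omega/\lvert D\rvert$ | $\omega/\sqrt K$ |
| $I$ | $\{1\}$ | $\omega/n$ | $\omega\sqrt q/n$ |

Adding the four norms gives (3.6). □

## 3.3 The Optimal Slack

**Theorem 3.3.1.** *For $K\ge2$ and $r\ge1$, let $\Lambda(K,r)$ be the optimal slack, on calibrated and balanced instances, of a bound of order $r$ on $\|\mathbf C\|$. Then*

$$\Lambda(K,r)\asymp1+\min\left\{\frac{\sqrt K}{t_r^{1/3}},\ \frac K{t_r}\right\}.$$

*Proof.* **Upper bound.** The profile shows whether an instance is balanced. If it is, we use $K$ times a bound on $\|\mathbf N\|$. If it is not, we use the trivial bound $\|\mathbf C\|\le\sqrt K$.

Fix $c>0$ such that $c_2\max\{c,\sqrt{2c}\}\le1/2$. If $r<\max\{4,2/c\}$, then $t_r\asymp1$, and the slack $2\sqrt K$ of Lemma 3.1.1 suffices. Otherwise, let $t=\min\{K,\lfloor ct_r\rfloor\}\ge2$. Theorem 1.3.1 gives

$$\deg(t,K^{-2})\le c_2\min\{t,\sqrt{2t\ln K}\}\le r/2\le r-2,$$

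and Lemma 3.1.2 gives the claim.

**Lower bound: parameters.** Let $K_0=\lfloor K/8\rfloor$. Choose an integer $t\asymp t_r$ large enough that

$$c_1\min\Big\{t,\sqrt{\tfrac12t\ln K}\Big\}>r.\tag{3.7}$$

If $t>K_0$, the claimed order is constant, and $\Lambda\ge1$ is enough. Otherwise, set

$$q=\big\lceil\max\{t^{2/3},t^2/K_0\}\big\rceil,\qquad R=\sqrt{K_0/q},\qquad n=\lceil Rt\rceil,$$

$$\epsilon_1=e^{-2}\,t/q^{3/2},\qquad\epsilon_2=e^{-2}/\sqrt{K_0}.$$

Then $q\le t\le n\le K_0$, $R\ge1$ and $\epsilon_1,\epsilon_2\le e^{-2}$. Also $R\asymp\min\{\sqrt K/t^{1/3},K/t\}$, so it remains to prove that $\Lambda\gtrsim R$.

Since $K\le16K_0$, we have $\ln(1/\epsilon_2)\ge\frac12\ln K$. By (3.7) and Theorem 1.3.1, $\deg(t,\epsilon_2)>r$. Next, $\epsilon_1/\epsilon_2=R^2t/\sqrt{qK_0}\le R^2$, and therefore

$$n\ln\frac1{\epsilon_1}\ge t\Big(\ln\frac1{\epsilon_1}+2(R-1)\Big)\ge t\ln\frac{R^2}{\epsilon_1}\ge t\ln\frac1{\epsilon_2}.$$

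Together with $n\ge t$, this gives $\deg(n,\epsilon_1)>r$ in the same way.

**Lower bound: cancellation.** Apply Lemma 3.2.1 twice with the same set $I$ of size $q$, first to $(n,\epsilon_1,+1)$ and then to $(t,\epsilon_2,-1)$. We index the resulting objects by 1 and 2. Our parameters satisfy

$$\frac{\epsilon_1q}n\asymp\frac1{\sqrt K},\qquad\frac{\sqrt q}n\le\frac1{\sqrt{K_0}}\le\frac{\sqrt q}t.$$

Hence (3.5) and (3.6) give

$$\Delta_1\asymp\frac1{\sqrt K},\qquad\|\mathbf N_1\|\lesssim\frac1K,\qquad\Delta_2\asymp\frac q{t\sqrt K},\qquad\|\mathbf N_2\|\lesssim\frac{\sqrt q}{t\sqrt K}.$$

Define

$$w=\frac{\Delta_1(5t+2)}{\Delta_2(5n+2)}\asymp\frac t{\sqrt{qK}},\qquad\mathcal P=\frac{\mathcal P_1+w\mathcal P_2}{1+w},\qquad\mathcal P'=\frac{\mathcal P'_1+w\mathcal P'_2}{1+w}.$$

By (3.5), the two changes of $\mathbf W$ cancel exactly. So $\mathcal P'$ has the same $r$-profile as the calibrated instance $\mathcal P$. On the one hand,

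$$(1+w)\|\mathbf N\|\le\|\mathbf N_1\|+w\|\mathbf N_2\|\lesssim1/K.$$

On the other hand, the first column of $\mathbf N'_1$ has $q$ entries of size at least $\Delta_1/q$. Therefore

$$(1+w)\|\mathbf N'\|\ge\|\mathbf N'_1\|\ge\Delta_1/\sqrt q\asymp R/K.$$

It follows that $\|\mathbf N'\|\gtrsim R\,\|\mathbf N\|>0$.

**Lower bound: balancing.** The two instances have the same class probabilities $p_i$. In both, multiply all masses by $1/K$, and add the mass $(1-p_i)/K$ at $(\mathbf m,y)=(\mathbf e_i,i)$ for each $i$. The new instances are balanced and still share their $r$-profile. The first is still calibrated. Their confusion matrices are the matrices $\mathbf N$ and $\mathbf N'$ above, so $\Lambda\gtrsim R$. □

**Corollary 3.3.2.** *On calibrated and balanced instances,*

$$\Lambda(K,r)\asymp\begin{cases}\sqrt K\,r^{-1/3}&1\le r\le\ln K,\\ \sqrt K\,(\ln K/r^2)^{1/3}&\ln K\le r\le K^{3/8}\sqrt{\ln K},\\ K\ln K/r^2&K^{3/8}\sqrt{\ln K}\le r\le\sqrt{K\ln K},\\ 1&r\ge\sqrt{K\ln K}.\end{cases}$$

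*In particular, $\Lambda(K,1)\asymp\sqrt K$, and the slack stays bounded as $K$ grows if and only if $r=\Omega(\sqrt{K\ln K})$.*

*Proof.* The two expressions defining $t_r$ meet at $r=\ln K$. The two terms of the minimum in Theorem 3.3.1 meet at $t_r=K^{3/4}$. That minimum is bounded exactly when $t_r=\Omega(K)$. □

## Conclusion

We have determined how far the bounds of [5] on the error rate and the confusion matrix norm can be improved from the same information. For $K\ge3$ and arbitrary instances, the best slack is $K/2$. On calibrated instances, every entrywise bound still has slack at least $K/3-1$, whereas a direct bound on the error rate reaches the optimal value $8/7$ for $K\ge4$. The norm is harder to bound. Even with calibration and balanced classes, its optimal slack is of order $\sqrt K$, and a constant slack requires the joint distributions of order $\sqrt{K\ln K}$ votes.

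The scope of these results is set by Definition 2.1.1. Like the inputs of (1.1), the profile depends on the unknown labels, and we have not studied its estimation. The lower bounds place no restriction on the number of voters. They do not apply to guarantees that use other information, such as a held-out labelled sample.

## Bibliography

[1] Massih-Reza Amini, François Laviolette, and Nicolas Usunier. A transductive bound for the voted classifier with an application to semi-supervised learning. In *Advances in Neural Information Processing Systems 21*, pages 65–72, 2008.

[2] Akshay Balsubramani and Yoav Freund. PAC-Bayes with minimax for confidence-rated transduction. *CoRR*, abs/1501.03838, 2015.

[3] Andrej Bogdanov, Yuval Ishai, Emanuele Viola, and Christopher Williamson. Bounded indistinguishability and the complexity of recovering secrets. In *Advances in Cryptology (CRYPTO)*, 2016.

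[4] Harry Buhrman, Richard Cleve, Ronald de Wolf, and Christof Zalka. Bounds for small-error and zero-error quantum algorithms. In *40th Annual Symposium on Foundations of Computer Science*, pages 358–368, 1999.

[5] Vasilii Feofanov. *Multi-class Semi-supervised Learning through Pseudo-labelling*. Master's thesis, University Grenoble Alpes, 2018.

[6] Vasilii Feofanov, Emilie Devijver, and Massih-Reza Amini. Transductive bounds for the multi-class majority vote classifier. In *AAAI Conference on Artificial Intelligence*, 2019.

[7] Vasilii Feofanov, Emilie Devijver, and Massih-Reza Amini. Multi-class probabilistic bounds for self-learning. *CoRR*, abs/2109.14422, 2021.

[8] Nick Gravin, Enze Sun, and Zhihao Gavin Tang. Online ordinal problems: Optimality of comparison-based algorithms and their cardinal complexity. *CoRR*, abs/2204.01418, 2022.

[9] Jeff Kahn, Nathan Linial, and Alex Samorodnitsky. Inclusion-exclusion: Exact and approximate. *Combinatorica*, 16(4):465–477, 1996.

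[10] Nathan Linial and Noam Nisan. Approximate inclusion-exclusion. *Combinatorica*, 10(4):349–365, 1990.

[11] Emilie Morvant, Sokol Koço, and Liva Ralaivola. PAC-Bayesian generalization bound on confusion matrix for multi-class classification. *CoRR*, abs/1202.6228, 2012.

[12] Juozas Vaicenavicius, David Widmann, Carl Andersson, Fredrik Lindsten, Jacob Roll, and Thomas B. Schön. Evaluating model calibration in classification. In *International Conference on Artificial Intelligence and Statistics*, 2019.

[13] Ronald de Wolf. A note on quantum algorithms and the minimal degree of ε-error polynomials for symmetric functions. *Quantum Information and Computation*, 8(10):943–950, 2008.
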